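# Convergence Rates for the Global Minimizer of the Kronecker Graphical Lasso Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kronecker graphical lasso (KGlasso) estimates a sparse Kronecker-product precision matrix by alternating minimization of a nonconvex penalized likelihood. Existing error bounds concern a few iterates or a suitable local minimizer. We ask what happens when the optimization problem is solved exactly. For $k$ factors, total dimension $d$, largest factor dimension $p$ and any sample size $n\ge p^2/d$, the optimally tuned global minimizer has squared error of exact order
$$\frac pn\Big[\log p+\Big(\frac{p^3}{nd}\Big)^{1-1/k}\Big].$$
The error is measured in Frobenius norm, with singular values truncated at one. The first term is the usual sparse rate. The second is a cost of exact optimization, and it is incurred at every well-conditioned sparse model in our class. For two $p\times p$ factors it dominates when $n\ll p/\log^2p$. With one observation the best tuning gives error $p^{3/2}$, although a local minimizer attains error $p$ up to logarithmic factors. Under the customary tuning, the global minimizer loses the entire benefit of sparsity in this range.

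## I. Introduction

Data recorded as matrices or multiway arrays, such as space-time measurements and gene-by-tissue tables, usually have far more variables than replicates. Their covariance can be estimated only under structural assumptions. A common assumption is that the precision matrix is a Kronecker product of sparse positive definite factors:
$$\Theta_0=X_1^0\otimes\cdots\otimes X_k^0. \tag{1}$$
Here $X_a^0$ is $d_a\times d_a$, with $p=d_1\ge\dots\ge d_k$ and $d=\prod_a d_a$. For $k=2$ we write $f=d_2$.

Allen and Tibshirani [1] proposed fitting the two-factor model by adding one $\ell_1$ penalty per factor to the Gaussian negative log-likelihood. Tsiligkaridis, Hero and Zhou [2] formulated the $k$-factor objective and studied the alternating algorithm, KGlasso. One part of their analysis concerns convergence of the iterates to a local minimum. The other gives squared Frobenius error $O_P((p+f)\log\max(p,f,n)/n)$ after a fixed number of steps. Neither part determines the accuracy of the penalized maximum likelihood estimator itself, that is, the global minimizer.

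Other work also stops short of this estimator. Leng and Tang [3] and Yin and Li [4] state rates for a local minimizer when only off-diagonal entries are penalized. Sun and Khare [5] identify gaps in those proofs and establish a rate for a local minimizer under a determinant constraint. For balanced factors with order $p$ edges, they require $p\log p=o(n)$. Zhou [6] and Lyu *et al.* [7] analyze noniterative or finite-step estimators, in some cases from a single observation. For the unpenalized likelihood, the global optimum is understood through the work of Franks *et al.* [8] and He and Cheng [9]. That problem is geodesically convex, a property which the $\ell_1$ penalty does not share.

The main contribution of this paper is the exact rate of the global minimizer under the best tuning:
$$\frac{p\log p}{n}+\frac pn\Big(\frac{p^3}{nd}\Big)^{1-1/k}. \tag{2}$$
For $k=2$ and $p=f$, the second term is $(p/n)^{3/2}$. Exact optimization can therefore be polynomially worse than stopping after a few steps, whatever penalties are used. The lower bound by the second term holds for each true model, simultaneously over all penalties. We also show that rescaling the estimate does not remove it in the worst case.

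The analysis starts from the fact that the $k$ penalties combine into the $k$th root of the $\ell_1$ norm of the Kronecker product. This reduction is not new: Zhou and Zhu [10] use it for the hierarchical lasso. Its consequence here is that overfitting one factor is cheap. The matching upper bound requires a likelihood inequality that is uniform over all positive definite factors, whereas the deviation bound in [2, Lemma 5] applies to a fixed matrix. We obtain uniformity from randomized approximation in the manner of Maurey [11] and code-length bounds of the kind used by Chatterjee and Barron [12], combined with a dyadic decomposition of the spectra.

Lower bounds that hold for every tuning were obtained for sparse regression by Zhang, Wainwright and Jordan [13]. For nonconvex separable penalties, their theorem produces a bad local minimizer. In our problem the global minimizer is bad and a local minimizer is good.

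### A. Outline

Section II fixes notation, and Section III introduces the objective and assumptions. Section IV gives the lower bound. Section V gives the matching upper bound and a faster rate for a local minimizer. Section VI describes how global minimizers fail. Proofs are in the appendices.

## II. Notation

For a $q\times q$ matrix $B$, let $|B|_1$, $\|B\|_2$ and $\|B\|_F$ be the entrywise $\ell_1$, spectral and Frobenius norms. Define
$$\tau(B)=\operatorname{tr}(B)/q,\qquad \|B\|_\tau=\|B\|_F/\sqrt q,\qquad \xi(B)=|B|_1/q .$$
Functions of a symmetric matrix, including $|B|$ and $\min(B,2)$, act on its eigenvalues.

The truncated squared Frobenius norm is $\mathcal L(B)=\sum_i\min(\sigma_i(B)^2,1)$, where $\sigma_i$ are the singular values. Thus $\mathcal L(B)\le\|B\|_F^2$, with equality when $\|B\|_2\le1$. We have
$$\mathcal L(UBV)\le\max(1,\|U\|_2^2\|V\|_2^2)\,\mathcal L(B),\qquad \mathcal L(B+B')\le2\mathcal L(B)+2\mathcal L(B'). \tag{3}$$
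The first inequality holds singular value by singular value. The second follows from $\mathcal L(B)=\min_P\{\|B-P\|_F^2+\operatorname{rank}P\}$.

The integer $k\ge2$ is fixed. Positive constants $c,C$ depend only on $k$ and the parameter $\kappa$ below, and may change from line to line. "W.h.p." means with probability at least $1-Ce^{-cp}$, so proofs may assume that $p$ is large.

## III. Kronecker Graphical Lasso Objective

Let $z_1,\dots,z_n$ be i.i.d. $N(0,\Theta_0^{-1})$, with $\Theta_0$ as in (1), and let $\hat S_n=\frac1n\sum_i z_iz_i^T$. For penalties $\bar\lambda_a>0$, the objective of [2] is
$$J(X_1,\dots,X_k)=\operatorname{tr}\Big(\hat S_n\bigotimes_aX_a\Big)-\sum_a\frac d{d_a}\log\det X_a+\sum_a\bar\lambda_a|X_a|_1 , \tag{4}$$
over positive definite factors. Let $\mathcal K$ be the set of their Kronecker products, and define on $\mathcal K$
$$F(\Theta)=\tau(\Theta\hat S_n)-\tau(\log\Theta)+k\lambda\,\xi(\Theta)^{1/k},\qquad \lambda=d^{1/k-1}\Big(\prod_a\bar\lambda_a\Big)^{1/k}. \tag{5}$$

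**Lemma 1.** *The function $F$ attains its minimum on every nonempty relatively closed subset of $\mathcal K$. Its global minimizers are exactly the Kronecker products of the global minimizers of $J$. Every local minimizer of $F$ is the Kronecker product of a local minimizer of $J$. If $\Theta$ minimizes $F$ along the ray $\{s\Theta:s>0\}$, then*
$$\tau(\Theta\hat S_n)+\lambda\,\xi(\Theta)^{1/k}=1. \tag{6}$$

*Proof:* See Appendix A.

Thus there is only one effective tuning parameter, $\lambda$. The following assumptions hold throughout.

**Assumption 1** (Sparse, well-conditioned factors). For a constant $\kappa\ge2$, each $X_a^0$ has smallest eigenvalue at least $1/\kappa$, absolute row sums at most $\kappa$, and at most $\kappa d_a$ nonzero entries.

**Assumption 2** (Sample size). $nd\ge p^2$.

For two factors, Assumption 2 reads $n\ge p/f$, which is necessary for the unpenalized flip-flop updates to be invertible. It allows $n=1$ when $p=f$.

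Let $m=nd/p\ge p$ be the effective sample size for the largest factor. Set
$$\eta=\sqrt{\frac pm},\qquad r=\sqrt{\frac{\log p}{m}},\qquad \xi_*=\frac p{\sqrt m},\qquad \rho=\frac{\eta^2}{\xi_*^{1/k}}=\frac{\xi_*^{1-1/k}}{\sqrt m}. \tag{7}$$
Then $\eta\le1$, $\xi_*\le\sqrt p$ and $\rho\le p^{-1/(2k)}$. The three relevant error levels are
$$d\eta^2=\frac{p^2}{n},\qquad dr^2=\frac{p\log p}{n},\qquad d\rho^2=\frac pn\Big(\frac{p^3}{nd}\Big)^{1-1/k}. \tag{8}$$

## IV. High Dimensional Lower Bound

**Theorem 1.** *Assume $p^3\ge Cnd$. Then w.h.p., for every $\lambda>0$, every global minimizer $\hat\Theta$ of $F$ satisfies*
$$\|\hat\Theta-\Theta_0\|_F^2\ \ge\ \mathcal L(\hat\Theta-\Theta_0)\ \ge\ c\,\frac pn\Big(\frac{p^3}{nd}\Big)^{1-1/k}.$$

*Proof:* See Appendix C.

The event does not depend on $\lambda$. The theorem therefore covers cross-validation, and even an oracle that chooses the penalties knowing $\Theta_0$. It holds in particular for $\Theta_0=I$.

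## V. High Dimensional Upper Bound

Define
$$\tilde r=\begin{cases}r,& m\ge p(\log_2m)^{8k},\\ r\log^kp,&\text{otherwise.}\end{cases} \tag{9}$$
In the second case $m\le p^{3/2}$ for large $p$, so $\rho\ge p^{1/8}/\sqrt m$. Hence $\tilde r\le r+p^{-1/10}\rho$ in both cases, for large $p$.

**Theorem 2.** *W.h.p., the following statements hold.*

1. *If $C(r+\rho)\le\lambda\le1$, every global minimizer of $F$ satisfies $\mathcal L(\hat\Theta-\Theta_0)\le Cd\lambda^2$.*
2. *If $C\tilde r\le\lambda\le c$, some local minimizer of $F$ satisfies the same bound.*

*If also $p\lambda^2\le c$, both bounds hold for $\|\hat\Theta-\Theta_0\|_F^2$.*

*Proof:* See Appendix G.

Let $\mathcal R$ be the infimum, over all rules that select $\lambda$ and a global minimizer from the data, of the worst-case median of $\mathcal L(\hat\Theta-\Theta_0)$ under Assumption 1.

**Corollary 1.** *For $p\ge C$,*
$$\mathcal R\asymp\frac pn\Big[\log p+\Big(\frac{p^3}{nd}\Big)^{1-1/k}\Big].$$
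*In particular, the global minimizer can be tuned to attain the rate $p\log p/n$ if and only if $nd\gtrsim p^3/(\log p)^{k/(k-1)}$.*

*Proof:* See Appendix G.

**Remark 1.** For $k=2$, $p=f$ and $n\ge Cp^{1/3}$, Corollary 1 holds for the ordinary squared Frobenius norm. This range contains the transition at $n\asymp p/\log^2p$.

**Remark 2.** In every range, Theorem 2 gives an ordinary Frobenius bound after the eigenvalues of $\hat\Theta$ are clipped at $b=\kappa^k\ge\|\Theta_0\|_2$. Write $\hat\Theta-\Theta_0=B+P$, where $P$ is the spectral part with eigenvalues above one. Then $\|B\|_F^2+\operatorname{rank}P\le C\mathcal L(\hat\Theta-\Theta_0)$. Clipping is a Frobenius contraction, and $\min(\Theta_0+P,b)-\Theta_0$ has rank at most $2\operatorname{rank}P$ and norm at most $b$. Hence $\|\min(\hat\Theta,b)-\Theta_0\|_F^2\le C\mathcal L(\hat\Theta-\Theta_0)$.

## VI. Characterization of Global Minimizers

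### A. Overfitting and Overshrinking

Penalizing the diagonal biases the overall scale of the estimate. The next theorem shows that the slow rate persists when this bias is corrected. Let $\Pi$ be the adjacency matrix of a matching with $\lfloor p/2\rfloor$ edges on $p$ vertices.

**Theorem 3.** *Assume $\rho\ge Cr$. Then w.h.p., for every $\lambda>0$, every global minimizer satisfies at least one of:*

* *(a) $\inf_{s>0}\|s\hat\Theta-\Theta_0\|_F^2\ge c\,p^2/n$;*
* *(b) $\lambda\ge c\rho$ and $|\hat\Theta|_1\le Cd$.*

*Moreover, let $\Theta_0=(I+\gamma\Pi)\otimes I$, where $\gamma=c_*\rho$ for a suitable constant $c_*>0$. Then w.h.p., whenever (a) fails, the off-diagonal $\ell_1$ norm of $\hat\Theta$ is at most $(\gamma/10)\operatorname{tr}\hat\Theta$. Consequently, every global minimizer, for every $\lambda$, satisfies*
$$\inf_{s>0}\|s\hat\Theta-\Theta_0\|_F^2\ge c\,d\rho^2 .$$

*Proof:* See Appendix H.

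In this example the true off-diagonal $\ell_1$ norm is about $\gamma\operatorname{tr}\Theta_0$. A global minimizer must either overfit or erase most of the edge weight. When $\rho/r\to\infty$, these edges are far above the entrywise noise level $r$.

### B. Discussion

The following calculation explains the value of $\rho$. Fitting the noise in all $p^2$ entries of the largest factor lowers the likelihood part of $F$ by order $\eta^2$. Each entry has size about $m^{-1/2}$, so $\xi(\Theta)$ grows to order $\xi_*$. Because of the root in (5), the cost is only $\lambda\xi_*^{1/k}$. Preventing overfitting thus requires $\lambda\gtrsim\eta^2/\xi_*^{1/k}=\rho$. Near the truth, however, the penalty is approximately linear and creates a bias of order $\lambda$.

For two $p\times p$ factors and $1\le n\ll p/\log^2p$, the results are as follows.

| Estimator | Squared error |
|---|---|
| Global minimizer with $\lambda\asymp r$, the tuning of [2, Thm. 4] | at least $c\,p^2/n$ (Frobenius) |
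| Global minimizer with the best $\lambda$ | of order $(p/n)^{3/2}$ (truncated) |
| A local minimizer with $\lambda=C\tilde r$ | at most $Cp\log^5p/n$, and $Cp\log p/n$ once $n\ge C\log^{16}p$ (truncated) |

The first row is the order of error obtained without using sparsity [8]. It does not contradict the finite-step bound of [2]. Together, the two results show that the accurate iterates are far from every global minimizer in this range.

## VII. Conclusion

We determined the optimally tuned error of the global minimizer of the KGlasso objective, up to constants, for any fixed number of factors and all $n\ge p^2/d$. Below an explicit sample size it is worse than the sparse rate. The cause is the freedom to exchange scale between factors, which turns a sum of norms into a root of a norm.

The results concern objective (4), with penalized diagonals and no constraint on the scales of the factors. We have not treated $nd<p^2$, or shown that the iterates converge to the local minimizer of Theorem 2. Whether truncation can be removed from the upper bound when $p\lambda^2$ is large also remains open.

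## Appendix A. Proof of Lemma 1

Since $|\bigotimes_aX_a|_1=\prod_a|X_a|_1$, the arithmetic-geometric mean inequality gives $J\ge dF$. Equality holds when the $k$ penalty terms are equal, which can be arranged by rescaling the factors without changing their product. This proves the statements relating minimizers of $J$ and $F$.

Next, $F(\Theta)\ge-\tau(\log\Theta)+k\lambda\tau(\Theta)^{1/k}$ and $\tau(\log\Theta)\le\log\tau(\Theta)$. On a sublevel set the trace is therefore bounded above and the determinant is bounded away from zero. As $\mathcal K$ is closed in the positive definite cone, sublevel sets are compact. Finally, (6) follows by differentiating $F(s\Theta)$ at $s=1$. ∎

## Appendix B. Lemma 2

The following notation is used in all remaining appendices. Put $N=nd$ and $A_a=(X_a^0)^{-1}$. Let $g_i=\Theta_0^{1/2}z_i$, which are standard Gaussian vectors, and define
$$Q(B)=\frac1N\sum_{i=1}^n g_i^TBg_i,\qquad Q_0=Q(I).$$
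The functional $Q$ is linear and monotone in the positive semidefinite order. A matrix acting on only some of the $k$ modes is extended by the identity on the others.

For $\Theta=t\bigotimes_aX_a$, write $X=\bigotimes_aX_a$, $M_a=A_a^{1/2}X_aA_a^{1/2}$, $M=\bigotimes_aM_a$ and $\Lambda=-\sum_a\tau(\log M_a)$. Then
$$F(\Theta)+\tau(\log\Theta_0)=tQ(M)-\log t+\Lambda+k\lambda\,(t\,\xi(X))^{1/k}. \tag{10}$$
For $U$ acting on mode $a$, $Q(U)=\tau(U\hat A_a)$, where $\hat A_a$ is the sample covariance of $N/d_a\ge m$ independent standard Gaussian vectors. Let $W=\hat A_1-Q_0I$. Then $\tau(W)=0$ and $Q(W)=\|W\|_\tau^2$.

We use two standard facts. First, apply [14, Lemma 1] to the positive and negative parts of a fixed symmetric $B$. With probability at least $1-4e^{-y}$,
$$|Q(B)-\tau(B)|\le4\|B\|_\tau\sqrt{y/N}+2\|B\|_2\,y/N. \tag{11}$$
Second, for $q\le q'$, all singular values of a $q\times q'$ standard Gaussian matrix lie within $\sqrt q+y$ of $\sqrt{q'}$, with probability at least $1-2e^{-y^2/2}$ [15, Thm. II.13].

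**Lemma 2.** *W.h.p., the following hold.*

1. *$\|\hat A_a-I\|_2\le8\eta$ for all $a$, $|Q_0-1|\le6/\sqrt m$, and $c\eta\le\|W\|_\tau\le\|W\|_2\le16\eta$.*
2. *For symmetric $U$ on one mode and symmetric $B$ on the others, $|Q(U\otimes B)|\le9\|B\|_2\,\tau(|U|)\le9\|B\|_2\|U\|_\tau$.*
3. *For $0\preceq U,V\preceq I$ on two different modes,*
$$Q(U\otimes V)\le C\big[\tau(U)\tau(V)+\eta^2\tau(U)+\eta^2\tau(V)\big].$$

*Proof:* 1) The upper bounds follow from the singular value estimate with $y=\sqrt p$ and from (11) with $y=p$.

For the lower bound, let $q=\lfloor p/4\rfloor$. An off-diagonal block of $W$ equals $G_1G_2^T/m$, with $G_1,G_2$ independent $q\times m$ standard Gaussian matrices. W.h.p. $\sigma_{\min}(G_1)\ge\sqrt m/4$. Given such a $G_1$, the variable $\|G_1G_2^T\|_F^2$ dominates $m/16$ times a $\chi^2$ variable with $q^2$ degrees of freedom. Thus $\|W\|_\tau^2\ge q^2/(32pm)\ge c\eta^2$ w.h.p.

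2) Use $\pm U\otimes B\preceq\|B\|_2\,|U|\otimes I$ and $\|\hat A_a\|_2\le9$.

3) This is a weak form of the expansion property used in [8], and a net argument suffices. Matrices between $0$ and $I$ are convex combinations of projections, and both sides are affine in each argument. We may therefore take projections of ranks $q,q'\ge1$ on modes $a,b$.

For $E\in\mathbb R^{d_a\times q}$ and $E'\in\mathbb R^{d_b\times q'}$, the quantity $Q(EE^T\otimes E'E'^T)^{1/2}$ is the Euclidean norm of a bilinear function of $(E,E')$. Its supremum over the two spectral unit balls is at most twice its maximum over $1/4$-nets. These can be chosen with at most $9^{qd_a+q'd_b}$ pairs.

Apply (11) to each pair with $y=4(qd_a+q'd_b)+p$. The failure probabilities, summed over pairs and ranks, total at most $Ce^{-p}$. Each pair then satisfies $Q\le C[\tau(U)\tau(V)+y/N]$. Finally, $y/N\le5\eta^2[\tau(U)+\tau(V)]$, because $\eta^2=p^2/N$ and $\tau(U)\ge1/p$. ∎

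## Appendix C. Proof of Theorem 1

Work on the event of Lemma 2. Let $\epsilon=c_1\rho$, with $c_1$ small. Constants below do not depend on $c_1$. The hypothesis says that $\xi_*$ is large, so we may assume $m^{-1/2}\le\epsilon\le c_1\eta^2$. By (3), it suffices to rule out a global minimizer with
$$\mathcal L(\Theta_0^{-1/2}\hat\Theta\Theta_0^{-1/2}-I)\le d\epsilon^2 .$$

*Step 1: the factors are accurate.* The eigenvalues of $\Theta_0^{-1/2}\hat\Theta\Theta_0^{-1/2}$ are products of one eigenvalue from each mode. For each $a$, some choice of eigenvalues in the other modes makes the average loss over mode $a$ at most $\epsilon^2$. We can therefore scale the factors so that $\hat\Theta=t\bigotimes_aX_a$ and $\mathcal L(M_a-I)\le d_a\epsilon^2$ for every $a$.

By averaging again, there are eigenvalues $\mu_a$ of $M_a$ for which all $|\mu_a-1|$ and $|t\prod_a\mu_a-1|$ are at most $\sqrt{k+1}\,\epsilon$. Hence $|t-1|\le C\epsilon$.

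*Step 2: the penalty is small.* Let $H_a=\min(M_a,2)$ and $H=\bigotimes_aH_a\preceq M$. Then $\|H_a-I\|_\tau\le\epsilon$. Replacing factors by $I$ one at a time and using Lemma 2 gives $Q(H)\ge1-C\epsilon$. Equation (6) reads $tQ(M)+\lambda\xi(\hat\Theta)^{1/k}=1$. Therefore
$$\lambda\,\xi(\hat\Theta)^{1/k}\le C\epsilon,\qquad Q(M)-Q(H)\le C\epsilon. \tag{12}$$

*Step 3: fitting the noise improves the likelihood.* Put $s=1/32$ and $V=H_1^{1/2}WH_1^{1/2}$, and replace $M_1$ by $M_1-sV$. Let $M'$ and $H'$ be the Kronecker products over modes $2,\dots,k$. Since $V\succeq-16\eta H_1$ and $\|V-W\|_\tau\le C\eta\epsilon$, Lemma 2 and (12) give
$$Q(V\otimes M')\ge Q(V\otimes H')-16\eta\,[Q(M)-Q(H)]\ge\|W\|_\tau^2-C\eta\epsilon .$$

Let $R=(H_1M_1^{-1})^{1/2}\preceq I$. Then $M_1-sV=M_1^{1/2}(I-sRWR)M_1^{1/2}$, which is positive definite because $\|sRWR\|_2\le1/2$. At most a fraction $\epsilon^2$ of the eigenvalues of $R$ differ from one. As $\tau(W)=0$, it follows that $|\tau(RWR)|\le16\eta\epsilon^2$. Using $-\log(1-y)\le y+y^2$ for $|y|\le1/2$, we find that the likelihood part of $F$ changes by at most
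$$-(ts-s^2)\|W\|_\tau^2+C\eta\epsilon\le-c\eta^2 .$$

*Step 4: the added penalty is smaller than the gain.* The change $\Delta$ in $X_1$ satisfies $\xi(\Delta)\le\|\Delta\|_F\le C\eta\sqrt p=C\xi_*$. Also $\xi(X_1)\ge\tau(X_1)\ge c$. By (12), the new penalty is at most
$$C\epsilon\,\xi_*^{1/k}=Cc_1\eta^2 .$$
For small $c_1$ the objective has strictly decreased, a contradiction. ∎

## Appendix D. Lemma 3

Let $K=2^{k+1}$. Fix smooth nondecreasing functions $h,\chi$ on $\mathbb R$, with compactly supported derivatives, such that

* $h(\mu)=\mu$ on $[0,K]$, and $h(\mu)\le\min(\mu,2K)$ for $\mu\ge0$;
* $\chi=0$ on $(-\infty,2K]$, and $\chi=1$ on $[4K,\infty)$.

Put $\varphi_0=h$ and $\varphi_j(\mu)=\chi(2^{-j}\mu)$ for $j\ge1$. For $\mathbf j\in\{0,1,\dots\}^k$, let $|\mathbf j|=\sum_aj_a$ and $T_{\mathbf j}=\bigotimes_a\varphi_{j_a}(M_a)$. Let $x_a=\xi(X_a-X_a^0)$.

Define the nondecreasing function
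$$\omega(y)=\eta^2\min_{\beta\in\{1,\dots,\lceil\log p\rceil\}}\Big\{e^{-\beta}+\beta\log\Big(1+\frac{y}{\xi_*\sqrt\beta}\Big)\Big\}.$$
For every fixed $\alpha\in(0,1)$,
$$\frac cm\le\omega(y)\le Cry+\frac1m,\qquad \omega(y)\le C_\alpha\eta^2\Big(\frac y{\xi_*}\Big)^\alpha+\frac1m. \tag{13}$$
The first upper bound uses $\beta=\lceil\log p\rceil$. For the second, take $\beta=1$ if $y\ge\xi_*$, and otherwise take $\beta=\min(\lceil\log(e\xi_*/y)\rceil,\lceil\log p\rceil)$. Finally, set
$$\omega_{\mathbf j}=\sum_a\omega(2^{-j_a}x_a)+|\mathbf j|/N .$$

**Lemma 3.** *W.h.p., for all positive definite $X_1,\dots,X_k$ and all $\mathbf j$,*
$$|Q(B)-\tau(B)|\le C\big(\|B\|_\tau\sqrt{\omega_{\mathbf j}}+\omega_{\mathbf j}\big),$$
*where $B=T_{\mathbf 0}-I$ if $\mathbf j=\mathbf 0$, and $B=T_{\mathbf j}$ otherwise.*

*Proof:* We prove a bound on a countable family and extend it by unbiased rounding.

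*Step 1: the countable family.* A code word consists of $\mathbf j$, integers $\beta_a\in\{1,\dots,\lceil\log p\rceil\}$, and symmetric integer matrices $Z_a$ of size $d_a$. Its length is
$$\ell=|\mathbf j|+\sum_a\sum_{i\le i'}\big[e^{-\beta_a}+4\beta_a\log(1+|[Z_a]_{ii'}|)\big].$$
Since $\sum_{z\in\mathbb Z}(1+|z|)^{-4\beta}\le1+e^{-\beta}$, the sum of $e^{-\ell}$ over all code words is at most $(2\lceil\log p\rceil)^k$.

With $\delta_a=\sqrt{\beta_a/m}$, attach to the code word the matrix
$$\tilde T=\bigotimes_a\varphi_{j_a}\big(I+2^{j_a}\delta_aA_a^{1/2}Z_aA_a^{1/2}\big).$$
Define $\tilde B$ from $\tilde T$ as in the statement. Then $\|\tilde B\|_2\le C$. By (11) and a union bound, w.h.p. every code word satisfies
$$|Q(\tilde B)-\tau(\tilde B)|\le C\Big(\|\tilde B\|_\tau\sqrt{\tfrac{p+\ell}N}+\tfrac{p+\ell}N\Big). \tag{14}$$

*Step 2: rounding.* Fix data satisfying (14) and Lemma 2, and then fix the factors and $\mathbf j$. Let $y_a=2^{-j_a}x_a$, and let $\beta_a$ attain the minimum defining $\omega(y_a)$. Obtain $Z_a$ by rounding each entry of $2^{-j_a}(X_a-X_a^0)/\delta_a$ without bias to an adjacent integer. The roundings are independent, subject to symmetry. Expectations below are over the rounding only.

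An entry $y$, rounded to $Z$, has $\mathbb E|Z|=|y|$ and $\operatorname{Var}Z\le\min(|y|,1)\le2\log(1+|y|)$. The average absolute entry before rounding is $y_a/(d_a\delta_a)$. Jensen's inequality and the monotonicity of $q\mapsto q\log(1+y/q)$ now give
$$\mathbb E\|\delta_aZ_a-2^{-j_a}(X_a-X_a^0)\|_\tau^2\le2p\delta_a^2\log\Big(1+\frac{y_a}{p\delta_a}\Big)\le2\omega(y_a).$$
The same calculation, with $p/N=1/m$, gives $\mathbb E(p+\ell)/N\le C\omega_{\mathbf j}$.

*Step 3: the rounding bias is of second order.* Let $\varphi\in\{h,\chi\}$, let $Y$ be symmetric, and let $E$ be a bounded symmetric random matrix with mean zero. We claim that
$$\mathbb E\|\varphi(Y+E)-\varphi(Y)\|_\tau^2+\tau\big(|\mathbb E\varphi(Y+E)-\varphi(Y)|\big)\le C\,\mathbb E\|E\|_\tau^2. \tag{15}$$
By Fourier inversion, $\varphi(\mu)=\varphi(0)+\int\frac{e^{is\mu}-1}{is}\phi(s)\,ds$ for a Schwartz function $\phi$. Duhamel's formula gives
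$$e^{is(Y+E)}-e^{isY}=is\int_0^1e^{is\theta(Y+E)}Ee^{is(1-\theta)Y}d\theta .$$
This difference has Frobenius norm at most $|s|\|E\|_F$. A second application writes it as a term linear in $E$ plus a remainder of trace norm at most $s^2\|E\|_F^2$. The linear term has mean zero, and integration proves (15).

Apply (15) in each mode with $Y=2^{-j_a}M_a$. By independence, $\mathbb E\tilde T$ is the Kronecker product of the expected factors. Replacing factors one at a time and using part 2 of Lemma 2, we obtain
$$\mathbb E\|\tilde T-T_{\mathbf j}\|_\tau^2\le C\omega_{\mathbf j},\qquad |(Q-\tau)(\mathbb E\tilde T-T_{\mathbf j})|\le C\omega_{\mathbf j}.$$
Taking expectations in (14) and applying the Cauchy-Schwarz inequality finishes the proof. ∎

## Appendix E. Proposition 1

Let $\psi=\sum_{j\ge0}\varphi_j$. For $\mu>0$,
$$\mu\ge h(\mu)+K\sum_{j\ge1}\varphi_j(\mu),\qquad \psi(\mu)-1-\log\mu\ge\tfrac14\min((\mu-1)^2,1). \tag{16}$$
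In the first inequality, the sum vanishes for $\mu\le4K$. For $\mu>4K$ it is at most $\log_2(\mu/2K)\le\mu/2K$, while $h(\mu)\le\mu/2$. The second inequality is elementary for $\mu\le K$, where $\psi(\mu)=\mu$. For $\mu\ge K$ it follows from $\psi(\mu)\ge K+\max(0,\log(\mu/8K))\ge3+\log\mu$.

Call the factors *normalized* if $\tau(\psi(M_a))=1$ for every $a$. The map $s\mapsto\tau(\psi(sM_a))$ is continuous and nondecreasing, with range $(0,\infty)$. It is strictly increasing wherever its value is one. Every $\Theta\in\mathcal K$ therefore has a unique representation $t\bigotimes_aX_a$ with normalized factors, and it depends continuously on $\Theta$. Define
$$L=\sum_a\frac{\mathcal L(M_a-I)}{d_a}\le k,\qquad x=\sum_ax_a,\qquad u=\frac{\xi(X)}{\xi_*},\qquad v=\Big(\frac{\xi(X)}{\xi(\Theta_0)}\Big)^{1/k}.$$
By (16), normalized factors satisfy
$$\Lambda\ge L/4,\qquad \xi(X_a)\ge\tau(M_a)/\kappa\ge1/\kappa,\qquad x_a\le C\xi(X_a)\le C\xi(X). \tag{17}$$
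Note also that $\xi(\Theta_0)\asymp1$ and $\eta^2u^{1/k}\asymp\rho v$.

**Proposition 1.** *W.h.p., all normalized factors satisfy*
$$Q(M)\ge Q_0-\frac L{20k}-C\mathcal E \tag{18}$$
*with $\mathcal E=\eta^2u^\alpha$, for both $\alpha=1/k$ and $\alpha=3/4$. If $v\le2$, then (18) also holds with $\mathcal E=\tilde rx+\tilde r^2$.*

*Proof:* Work on the events of Lemmas 2 and 3. If $\eta^2u^{1/k}>1$, then $u>1$ and $v>2$ for large $p$, and both required bounds follow from $Q(M)\ge0$. We may thus assume $\eta^2u^{1/k}\le1$.

*Step 1: decomposition.* By (16), $M\succeq T_{\mathbf 0}+K\sum_{\mathbf j\ne\mathbf 0}T_{\mathbf j}$. By normalization, $\sum_{\mathbf j}\tau(T_{\mathbf j})=1$. With $D_{\mathbf j}=\max(0,\tau(T_{\mathbf j})-KQ(T_{\mathbf j}))$, these facts give
$$Q(M)\ge Q_0+(Q-\tau)(T_{\mathbf 0}-I)-\sum_{\mathbf j\ne\mathbf 0}D_{\mathbf j}.$$
Since $\|T_{\mathbf 0}-I\|_\tau^2\le CL$, Lemma 3 bounds the middle term below by $-L/(40k)-C\omega_{\mathbf 0}$. For the two values of $\alpha$,
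$$\eta^2u^\alpha\ge p^{5/8}\xi(X)^\alpha/m. \tag{19}$$
Together with (13), this shows that $\omega_{\mathbf 0}\le C\mathcal E$ for all three choices of $\mathcal E$. It remains to bound the sum of the $D_{\mathbf j}$.

For $\mathbf j\ne\mathbf 0$ we have $\|T_{\mathbf j}\|_\tau^2\le C\tau(T_{\mathbf j})$. Lemma 3 then gives $Q(T_{\mathbf j})\ge\tau(T_{\mathbf j})/2-C\omega_{\mathbf j}$, so
$$D_{\mathbf j}\le\min\{C\omega_{\mathbf j},\tau(T_{\mathbf j})\}. \tag{20}$$
Normalization gives $\tau(h(M_a))\le1$. The trace norm is at most the entrywise $\ell_1$ norm, so $\tau(|M_a-I|)\le\kappa x_a$. Counting large eigenvalues yields
$$\tau(\varphi_j(M_a))\le\min\{1,L,C2^{-j}x_a\},\qquad j\ge1. \tag{21}$$
Set $\vartheta=1/(4k)$ and $j_*=\eta^{-\vartheta}$.

*Step 2: indices with $0<|\mathbf j|\le j_*$.* Let $\eta_0$ be a small constant. If $\eta>\eta_0$, there are boundedly many such indices, and they contribute at most $C\omega_{\mathbf 0}$. If $\eta\le\eta_0$, we claim that $D_{\mathbf j}\le C\eta^{3/4}L$. There are three cases.

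* Suppose $L\ge\eta$. Use (13) with exponent $1/(8k)$, noting that $u^{1/(8k)}\le\eta^{-1/4}$. This gives $\omega_{\mathbf j}\le C\eta^{7/4}\le C\eta^{3/4}L$.
* Suppose $L<\eta$ and $\mathbf j$ has at least two nonzero coordinates. By (21), $\tau(T_{\mathbf j})\le L^2\le\eta L$.
* Suppose $L<\eta$ and only $j_b$ is nonzero. Put $U=\varphi_{j_b}(M_b)$, so that $\tau(T_{\mathbf j})\le\tau(U)$. Let $P_a$ project onto the eigenspaces of $M_a$ with eigenvalues below $1/2$. Then $\tau(P_a)\le4L$ and $h(M_a)\succeq(I-P_a)/2$. Parts 1 and 3 of Lemma 2 give
$$Q(T_{\mathbf j})\ge2^{1-k}\Big[Q(U)-\sum_{a\ne b}Q(U\otimes P_a)\Big]\ge2^{1-k}(1-C\eta)\tau(U)-C\eta^2L .$$
As $K=2^{k+1}$, we get $D_{\mathbf j}\le C\eta^2L$.

There are at most $(j_*+1)^k\le C\eta^{-1/4}$ indices. Their total contribution is at most $C\eta^{1/2}L\le L/(40k)$ for small $\eta_0$.

*Step 3: indices with $|\mathbf j|>j_*$, for $\mathcal E=\eta^2u^\alpha$.* Since $\|M_a\|_2\le Cp\,\xi(X)$, only indices with every $j_a\le C\log(2+p\xi(X))$ have $T_{\mathbf j}\ne0$. Apply (13) in (20) with exponent $\alpha'=\alpha/(1-\vartheta)<1$. The terms $1/m$ and $|\mathbf j|/N$ contribute at most $C\log^{k+1}(2+p\xi(X))/m$ in total. By (19), this is at most $C\mathcal E$.

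By (17) and (21), $\tau(T_{\mathbf j})\le C\prod_{b\ne a}2^{-j_b}\xi(X_b)$ for each $a$. Use $\min(y,z)\le y^{1-\vartheta}z^\vartheta$ to bound the rest of $D_{\mathbf j}$ by
$$C\sum_a\Big[\eta^2\Big(\frac{2^{-j_a}\xi(X_a)}{\xi_*}\Big)^{\alpha'}\Big]^{1-\vartheta}\Big[\prod_{b\ne a}2^{-j_b}\xi(X_b)\Big]^\vartheta\le C\eta^{-2\vartheta}2^{-\vartheta|\mathbf j|}\,\mathcal E .$$
Here we used $\vartheta\le\alpha$ and $\xi(X_b)\ge1/\kappa$. Since $\sum_{|\mathbf j|>j_*}2^{-\vartheta|\mathbf j|}\le C2^{-\vartheta j_*/2}\le C\eta^{2\vartheta}$, the total is at most $C\mathcal E$.

*Step 4: indices with $|\mathbf j|>j_*$, when $v\le2$.* Now $x\le C$. In the first case of (9), $j_*\ge\log_2m$, so (20) and (21) bound the sum by
$$Cx\sum_{|\mathbf j|>j_*}2^{-|\mathbf j|}\le Cx\,2^{-j_*/2}\le Crx .$$
In the second case there are at most $C\log^kp$ nonzero terms. By (13), each is at most $C(rx+r^2)$. In both cases the sum is at most $C(\tilde rx+\tilde r^2)$. ∎

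## Appendix F. Lemma 4

Let $\mathcal K_0=\{\Theta\in\mathcal K:v\le2\}$, a relatively closed cone containing $\Theta_0$. Put $\lambda_1=\min(\lambda,1)$ and $\pi=\lambda(t\,\xi(\Theta_0))^{1/k}$. The penalty in (10) then equals $k\pi v$.

**Lemma 4.** *On the events above, let $\hat\Theta=t\bigotimes_aX_a$, with normalized factors, minimize $F$ over $\mathcal K$ or over $\mathcal K_0$.*

1. *$\pi\ge c\lambda_1$ and $\pi v\le1$.*
2. *If one of the choices of $\mathcal E$ allowed in Proposition 1 is at most a small constant $c_0$, then $t\le2$ and $L/8+k\pi(v-1)\le C\mathcal E$.*
3. *If $v\le2$ and $\lambda\ge C\tilde r$, then $t\le2$, $L\le C\lambda_1^2$ and $x\le C\lambda_1$. If also $\lambda\le1$, then $|t-1|\le C\lambda$.*

*Proof:* 1) Equation (6) reads $tQ(M)+\pi v=1$, so $\pi v\le1$. Compare $\hat\Theta$ with $t_0\Theta_0$, where $t_0=\min(1,\lambda^{-k})$. All terms on the right of (10) other than $-\log t$ are nonnegative. Hence $-\log t\le-\log t_0+C$, which gives $t\ge ct_0$ and $\pi\ge c\lambda_1$.

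2) Comparison with $t\Theta_0$ gives
$$\Lambda+k\pi(v-1)\le t\,[Q_0-Q(M)]. \tag{22}$$
By (18), $Q(M)\ge1/2$, so $t\le2$. Insert (17) and (18) into (22).

3) We first show that
$$v-1\ge cx-C\sqrt L. \tag{23}$$
This adapts the support decomposition of Rothman *et al.* [16] to the truncated loss. Fix $a$ and let $\Delta=X_a-X_a^0$. Entry by entry,
$$|X_a|_1-|X_a^0|_1\ge|\Delta|_1-2\sum_{i,i'}\min\big(|\Delta_{ii'}|,|[X_a^0]_{ii'}|\big).$$
Call an index heavy if its row in $\Delta$ has absolute sum above $8\kappa$. There are at most $|\Delta|_1/(8\kappa)$ heavy indices. By Assumption 1, entries in their rows and columns contribute at most $|\Delta|_1/4$ to the sum.

The remaining principal submatrix $\Delta'$ has $\|\Delta'\|_2\le8\kappa$. By (3), $\|\Delta'\|_F^2\le C\mathcal L(\Delta')\le Cd_aL$. Since $X_a^0$ has at most $\kappa d_a$ nonzero entries, this submatrix contributes at most $Cd_a\sqrt L$. Thus
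$$\xi(X_a)-\xi(X_a^0)\ge x_a/2-C\sqrt L .$$
When $v\le2$, every $\xi(X_a)$ is of order one. So (23) follows from $v-1\ge\log v$ and the mean value theorem.

Now use part 2 with $\mathcal E=\tilde rx+\tilde r^2$, which is small for large $p$. From $t\le2$, $v\ge c$ and part 1, we have $\pi\asymp\lambda_1$. By (23),
$$L/8+c\lambda_1x\le C\lambda_1\sqrt L+C\tilde rx+C\tilde r^2 .$$
For $\lambda\ge C\tilde r$, this gives $L\le C\lambda_1^2$ and $x\le C\lambda_1$.

If $\lambda\le1$, then $t\ge c$, and (18), (22) and (23) give $|Q(M)-Q_0|\le C\lambda^2$. Since $tQ(M)=1-\pi v$ and $|Q_0-1|\le C\lambda$, we conclude that $|t-1|\le C\lambda$. ∎

## Appendix G. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2:* Let $\hat\Theta$ be a global minimizer, with $C_1(r+\rho)\le\lambda\le1$ and $C_1$ large. By part 1 of Lemma 4,
$$\eta^2u^{1/k}\le C\rho v\le C\rho/\lambda\le c_0 .$$
If $v>2$, part 2 would give $c\lambda v\le C\rho v$, which is impossible for large $C_1$. Hence $v\le2$, and part 3 applies.

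For $0<t\le2$ and positive $\mu_a$,
$$\min\Big(\Big|t\prod_a\mu_a-1\Big|,1\Big)\le C|t-1|+C\sum_a\min(|\mu_a-1|,1).$$
Squaring and summing over eigenvalues gives $\mathcal L(tM-I)\le Cd\lambda^2$. By (3), this proves the first statement.

For the second, let $\hat\Theta$ minimize $F$ over $\mathcal K_0$. Part 3 of Lemma 4 gives the same error bound, and also $x\le C\lambda$. For small $\lambda$ this forces $v<2$. Thus $\hat\Theta$ lies in the relative interior of $\mathcal K_0$ and is a local minimizer on $\mathcal K$.

Finally, if $p\lambda^2$ is small, then so is $\mathcal L(M_a-I)\le pL$. Every $M_a$ is then close to $I$ in spectral norm, so $\|\hat\Theta-\Theta_0\|_2\le1$ and the truncation has no effect. ∎

*Proof of Corollary 1:* Theorem 2 gives $\mathcal R\le Cd(r^2+\rho^2)$. Theorem 1 gives $\mathcal R\ge cd\rho^2$ unless $\xi_*\le C$, in which case $\rho\le Cr$. It remains to prove $\mathcal R\ge cdr^2$, which is a standard testing argument.

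Let $q=\lfloor p/2\rfloor$. At most $q!/\lceil q/2\rceil!$ permutations of $q$ points agree with a given one in at least half of the positions. Greedy selection therefore gives $e^{cp\log p}$ permutations that pairwise differ in at least half of the positions.

Each permutation $\sigma$ defines a matching $\Pi_\sigma$ between two fixed sets of $q$ vertices. Put $\Theta_\sigma=(I+c_2r\,\Pi_\sigma)\otimes I$. These matrices satisfy Assumption 1, and $\mathcal L(\Theta_\sigma-\Theta_{\sigma'})\ge cc_2^2dr^2$ for distinct selected permutations. The Kullback-Leibler divergence from each sample law to the standard Gaussian law is at most $CNc_2^2r^2=Cc_2^2p\log p$.

For small $c_2$, Fano's inequality and (3) show that any estimator has loss at least $cdr^2$, with probability at least $3/4$, at some $\Theta_\sigma$. ∎

## Appendix H. Proof of Theorem 3

Work on the events above. The hypothesis makes $\xi_*$ large and $\tilde r/\rho$ as small as we wish. Suppose that (a) fails, so that for some $s>0$,
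$$\|s\,\Theta_0^{-1/2}\hat\Theta\Theta_0^{-1/2}-I\|_\tau\le\epsilon:=c_3\eta ,$$
where $c_3$ is small. Constants in Steps 1 to 3 do not depend on $c_3$.

*Step 1: the likelihood gain is small.* Let $\bar M_a=M_a/\tau(M_a)$. Then
$$\min_s\Big\|s\bigotimes_a\bar M_a-I\Big\|_\tau^2=1-\prod_a\big(1+\|\bar M_a-I\|_\tau^2\big)^{-1},$$
so $\|\bar M_a-I\|_\tau^2\le2\epsilon^2$. The matrices $U_a=\min(\bar M_a,2)-I$ satisfy $\|U_a\|_2\le1$, $\|U_a\|_\tau^2\le2\epsilon^2$ and $|\tau(U_a)|\le2\epsilon^2$.

Expand $Q(\bigotimes_a(I+U_a))$. By Lemma 2, each linear term is at most $C\eta\epsilon$ in absolute value. A term containing both $U_a$ and $U_b$ is at most $[Q(U_a^2)+Q(U_b^2)]/2\le C\epsilon^2$ in absolute value. Hence $Q(\bigotimes_a\bar M_a)\ge Q_0-C\eta\epsilon$. Also $\tau(\log\bar M_a)\le0$.

The quantity $\log Q(M)+\Lambda$ is unchanged when factors are rescaled. For the normalized factors, therefore,
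$$\log(Q(M)/Q_0)+\Lambda\ge-Cc_3\eta^2. \tag{24}$$

*Step 2: the penalty is large.* Since $tQ(M)-\log t\ge1+\log Q(M)$, the right side of (10) at $\hat\Theta$ is at least $1+\log Q_0-Cc_3\eta^2$. At the competitor with $t=1/Q_0$, $M_1=I-W/32$ and $M_a=I$ for $a\ge2$, it is at most
$$1+\log Q_0-c\eta^2+C\lambda\xi_*^{1/k}.$$
Thus $\lambda\ge c\rho$. By Lemma 4, $\pi\ge c\rho$.

*Step 3: the $\ell_1$ norm is bounded.* Suppose $v>2$. Then $Q(M)<Q_0$ by (22). Comparison with $(tQ(M)/Q_0)\Theta_0$, together with (24), gives $k\pi(v-1)\le Cc_3\eta^2$. Since $\rho v\asymp\eta^2u^{1/k}$, we obtain $u^{1/k}\le Cc_3$.

Hence $\mathcal E=\eta^2u^{3/4}$ is at most $c_0$, and also at most $C\rho v\,u^{1/4}$. Part 2 of Lemma 4 gives $c\rho v\le C\rho v\,u^{1/4}$, which is false for small $c_3$. So $v\le2$, and part 3 applies. In particular $|\hat\Theta|_1=dt\,\xi(X)\le Cd$, which proves (b).

*Step 4: weak edges are erased.* Let $\Theta_0=(I+\gamma\Pi)\otimes I$. Then $\tau(A_1-I)\le2\gamma^2$ and $\|A_1-I\|_2\le2\gamma$. By (11), w.h.p.,
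$$\tau(\hat S_n)=Q(A_1)\le Q_0+C(\gamma^2+\tilde r^2).$$
Compare $\hat\Theta$ with $t'I$, where $t'=(\det\hat\Theta)^{1/d}$. Since $\det\Theta_0\le1$, we have $t'\le te^{-L/4}\le t\,(1-L/(4+k))$. The determinant terms cancel in the comparison. By (18) and $x\le C\lambda_1$,
$$k\lambda\big[\xi(\hat\Theta)^{1/k}-t'^{1/k}\big]\le t'\tau(\hat S_n)-tQ(M)\le C(\gamma^2+\tilde r\lambda_1).$$

Let $w$ be the fraction of $|\hat\Theta|_1$ carried by off-diagonal entries. Then $t'\le\tau(\hat\Theta)=(1-w)\xi(\hat\Theta)$, so the left side is at least $\pi vw\ge c\lambda_1w$. As $\lambda_1\ge c\rho$,
$$w\le C(\gamma^2/\rho+\tilde r)\le\gamma/20 ,$$
provided that $c_*$, and then $\tilde r/\rho$, are small enough. The off-diagonal $\ell_1$ norm is therefore at most $(\gamma/10)\operatorname{tr}\hat\Theta$.

Finally, take any $s>0$. If $\tau(s\hat\Theta)\ge2$, then $\|s\hat\Theta-\Theta_0\|_F^2\ge d$. Otherwise $s\hat\Theta$ has off-diagonal $\ell_1$ norm at most $\gamma d/5$. Between $2d/3$ and $d$ off-diagonal entries of $\Theta_0$ equal $\gamma$, so the Cauchy-Schwarz inequality gives $\|s\hat\Theta-\Theta_0\|_F^2\ge c\gamma^2d$. If (a) holds instead, the same conclusion follows from $p^2/n=d\eta^2\ge d\rho^2$. ∎
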